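# Robustly slow trim turnpikes for optimal control problems with non-free symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exponential trim turnpike theorem of Flaßkamp, Maslovskaya, Ober-Blöbaum and Wembe assumes that the symmetry group acts freely. For every action of a compact Lie group on a connected manifold with more than one orbit type, we construct an open set of symmetric problems on which its conclusion fails. For these problems and an open set of initial states, the deviation of near-optimal solutions from the orbit and control of a trim is bounded in $L^2(0,T)$, but is at least $c\log T$ in $L^1(0,T)$. We then treat a single critical amplitude, for boundary data near the trim, under strict dissipativity and a Kalman condition in logarithmic coordinates. The rate is exactly $1/(1+\min(t,T-t))$, the amplitude has the limit profile $1/\sin(\pi t/T)$, and a cyclic variable departs from uniform motion by a multiple of $\log\sin(\pi t/T)$. A bead on a rotating hoop illustrates the results.

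## 1. Introduction

An optimal control problem has the turnpike property if its solutions on a long horizon spend most of their time near a distinguished steady motion. For nondegenerate steady states, Trélat and Zuazua [11, 12] bound the deviation at time $t$ by $C(e^{-\mu t}+e^{-\mu(T-t)})$. In the presence of symmetry, the natural steady motions are *trims*: solutions with constant control that are generated by a one-parameter subgroup [4].

We consider
$$
\min_u\ J(u)=\int_0^T f^0(x,u)\,dt,\qquad \dot x=f(x,u),\quad x(0)=x_0,\quad u(t)\in U. \tag{OCP}
$$
Here $x$ lies in a connected manifold $M$, the set $U\subset\mathbb R^m$ is compact, and the final state is either free or restricted to an orbit. A compact Lie group $G$ acts on $M$. The problem is *symmetric* if $f$ is smooth and equivariant and $f^0$ is smooth and invariant.

Flaßkamp, Maslovskaya, Ober-Blöbaum and Wembe [6] assume that the action is free. They apply [11] on $M/G$ and lift the estimate to the group, obtaining a local *exponential trim turnpike*. Many mechanical symmetries are not free, however: a vertical spherical pendulum, for instance, is fixed by the rotations about its axis. One might hope to replace freeness by a generic nondegeneracy condition. The goal of this paper is to show that this is impossible.

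The mechanism can be seen in the problem
$$
\min\ \frac12\int_0^T\big((u-1)^2+z^2\big)dt,\qquad \dot z=uz,\quad \dot\varphi=u,\quad z(0)=|z(T)|=1,
$$
with $U=[-2,2]$. It is symmetric under $z\mapsto -z$ and rotations of $\varphi$. The best trim is $(z,u)=(0,1)$, but a trajectory with $z\neq0$ cannot remain near it. With $w=\log z$ the cost equals $\frac T2+\frac12\int(\dot w^2+e^{2w})\,dt$. This convex functional is minimized by
$$
z(t)=\frac{\nu}{\cos\nu(t-T/2)},\qquad \nu=\cos(\nu T/2),\quad 0<\nu<\pi/T .
$$
The solution therefore approaches the marginally stable state $(z,u)=(0,0)$ at rate $1/t$, and the angle $\varphi=\varphi(0)+\log z$ follows no trim.

Our first contribution, Theorem 3.1, shows that slow convergence occurs on an **open set of symmetric problems, for every action with more than one orbit type**. The remaining actions reduce to free ones (Lemma 2.1). Our second contribution, Theorem 3.4, gives the exact asymptotics when a single amplitude is critical. It shows that the lower bound of Theorem 3.1 is attained, and that optimal solutions may fail to follow any trim even on average.

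Other non-exponential turnpikes are known. The closest is Trélat's linear turnpike [10], where a final condition on a cyclic variable adds a term $O(1/T)$ to the exponential bound for the reduced variables. That deviation is still bounded in $L^1$. Ours is not, although the group variable is left free. Polynomial rates also occur in infinite dimension [14]. An algebraic rate at a critical parameter of a mean-field game is reported in [7], and [9] studies the control of systems tuned close to a symmetry-breaking bifurcation. Here no parameter is tuned, because the optimization itself selects the critical state.

The tools are classical: slice coordinates for equivariant systems [8], polar coordinates for bilinear systems [3], dissipativity [5], and hyperbolicity of the extremal flow [10, 11].

Section 2 describes the reduction near an orbit with isotropy. Section 3 contains the two theorems, Section 4 the mechanical example, and Section 5 some open questions.

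## 2. Reduction of systems with non-free symmetries

### 2.1. Definitions and notations

Two orbits have the same *type* if their isotropy groups are conjugate. Let $\bar x\in M$ have isotropy group $K$. By the slice theorem [1], an invariant neighborhood of $G\bar x$, called the *tube*, is equivariantly diffeomorphic to $G\times_KV$, where $V$ is an orthogonal representation of $K$. Write
$$
V=V_0\oplus W,
$$
where $V_0$ consists of the vectors fixed by $K$ and $W=V_0^\perp$. We call the orbit *singular* if $W\ne0$.

**Lemma 2.1.** *If the action has more than one orbit type, it has a singular orbit. If it has a single type $(K)$, every trajectory of a symmetric problem lies in a translate of the fixed submanifold $M^K$, on which $N(K)/K$ acts freely. Here $N(K)$ is the normalizer of $K$.*

*Proof.* If $W=0$ at every point, the orbit type is locally constant, hence constant. For the second claim, equivariance and uniqueness of solutions show that the isotropy group is constant along trajectories. When there is only one type, every point of $M^K$ has isotropy exactly $K$. ∎

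A *process* is an admissible trajectory together with its measurable control. It is *near-optimal* if its cost is at most $\inf J+1$. Symmetric problems carry the topology of $C^3$ convergence on compact sets. Constants $c,C>0$ never depend on $T$, and $A\asymp B$ means $cB\le A\le CB$.

### 2.2. Reduction of control systems in a slice

Let $\mathfrak m$ be an $\mathrm{Ad}_K$-invariant complement of the Lie algebra of $K$ in $\mathfrak g$. Horizontal lifting to $G\times V$ identifies equivariant systems on the tube with systems
$$
\dot g=g\,\xi(v,u),\qquad \dot v=F(v,u),
$$
where $\xi$ and $F$ are $K$-equivariant with values in $\mathfrak m$ and $V$; compare [8]. The cost becomes a $K$-invariant function of $(v,u)$. Conversely, an invariant cutoff extends any such data from a ball of $V$ to a symmetric problem on $M$.

We will repeatedly use the following consequences of symmetry at points $v\in V_0$:

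- $F(v,u)\in V_0$;
- $D_vF(v,u)$ commutes with $K$, so it preserves $V_0$, $W$ and each isotypic component;
- invariant functions have zero derivative along $W$.

A pair $(\bar v,\bar u)\in V_0\times U$ with $F(\bar v,\bar u)=0$ defines a family of trims. The *deviation* of a process from this family is
$$
\Delta(t)=|v(t)-\bar v|+|u(t)-\bar u| .
$$

## 3. Turnpike and trim turnpike near a singular orbit

### 3.1. A lower bound for every action with a singular orbit

**Theorem 3.1.** *Fix a singular orbit, take $U=[-1,1]$, and leave the final state free. There is a nonempty open set $\mathcal O$ of symmetric problems with the following property. Each problem in $\mathcal O$ has a trim $(\bar v,\bar u)\in V_0\times\operatorname{int}U$ and an open set of initial states whose closure contains that trim. For each of these initial states, all processes stay in the tube, and there are $c,C>0$ such that for all $T>0$:*

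1. *every process satisfies $\int_0^T\Delta\,dt\ge c\log(1+T)$;*
2. *every near-optimal process satisfies $\int_0^T\Delta^2dt\le C$.*

*Suppose in addition that a smooth homomorphism $\chi:G\to\mathbb R/2\pi\mathbb Z$ vanishes on $K$ and has $d\chi\ne0$. Then $\mathcal O$ can be chosen so that also:*

3. *for a fixed Riemannian distance on $M$ there is $\varepsilon_0>0$ such that, for each $\tau>0$ and all sufficiently large $T$, every near-optimal trajectory $x$ and every trim $x_*$ satisfy*
$$\max_{\tau\le t\le T-\tau}\operatorname{dist}(x(t),x_*(t))\ge\varepsilon_0.$$

By (2), the reduced variables have a turnpike at $(\bar v,\bar u)$. By (1), any estimate $\Delta(t)\le\beta(t)+\beta(T-t)$ forces $\int_0^T\beta\ge\frac c2\log(1+T)$. This excludes exponential rates, and even $\beta(t)=C(1+t)^{-1-\epsilon}$. Statement (3) excludes convergence to a trim at any rate $\beta(t)\to0$, even if the trim depends on $T$. Its hypothesis holds, for example, when $G$ is a torus and the orbit is not a point.

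*Proof.* **Step 1: the model.** Write $W=Z\oplus Z'$ orthogonally, with $Z$ irreducible, and put $v=(y,z,\zeta)\in V_0\oplus Z\oplus Z'$. A symmetric operator on $Z$ that commutes with $K$ is scalar. Hence a nonzero skew operator commuting with $K$ has a negative scalar square. We distinguish three cases.

- **(I)** Such a skew operator exists. Normalize it to $\Omega_0$ with $\Omega_0^2=-\mathrm{Id}$, and set $P=0$.
- **(II)** Only scalars commute with $K$ on $Z$, and $Z$ has no nonzero invariant cubic form. Set $\Omega_0=0$ and $P=0$.
- **(III)** Only scalars commute with $K$ on $Z$, and $P\neq0$ is an invariant cubic form. Scale it so that $|\nabla P|\le\frac14$ on the unit sphere, and set $\Omega_0=0$.

The model problem is
$$
\dot y=-10y,\qquad \dot z=(u+\Omega_0)z+\nabla P(z)-2|z|^2z,\qquad \dot\zeta=-10\zeta,
$$
$$
f^0=\tfrac12\big(u-\tfrac12\big)^2+2|v|^2,\qquad \xi=u\,\xi_1 .
$$
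If $\chi$ is given, averaging over $K$ provides a $K$-fixed $\xi_1\in\mathfrak m$ with $d\chi(\xi_1)=1$. Otherwise take $\xi_1=0$.

Let $\mathcal O$ consist of the problems whose data $(\xi,F,f^0)$ are at $C^3$ distance less than $\delta$ from the model on $\{|v|\le3\}\times U$. In this proof, constants in $O(\cdot)$ depend only on the model, and $\delta$ is sufficiently small.

**Step 2: the marginal trim.** Take a problem in $\mathcal O$. The implicit function theorem gives steady states $\bar v(u)=O(\delta)$ in $V_0$. At these states the linearization on $W$ is $\operatorname{diag}(u+\Omega_0,-10)+O(\delta)$. The spectral projections associated with the two groups of eigenvalues commute with $K$. Hence an equivariant map $\mathrm{Id}+O(\delta)$ makes the linearization block diagonal on $Z\oplus Z'$.

The symmetric part of the $Z$-block is a scalar $u+O(\delta)$. These estimates hold in $C^1$ with respect to $u$. The scalar therefore has a unique zero $\bar u=O(\delta)$, which depends continuously on the problem. Put $\bar v=\bar v(\bar u)$.

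Move $(\bar v,\bar u)$ to the origin and use the block diagonalizing coordinates. This changes $\Delta$ by a bounded factor, and gives
$$
\begin{aligned}
\dot y&=-10y+R_0,\\
\dot z&=(u+\Omega)z+\nabla P(z)-2|z|^2z+R_1,\\
\dot\zeta&=-10\zeta+R_2 .
\end{aligned}
$$
Here $\Omega=\Omega_0+O(\delta)$ is skew and commutes with $K$, so it vanishes in cases (II) and (III). The $R_i$ are equivariant and are $O(\delta)$ in $C^3$. The maps $R_1,R_2$ vanish on $V_0\times U$, and
$$
R_0(0,0)=0,\qquad D_WR_1(0,0)=0,\qquad D_zR_2(0,0)=0. \tag{3.1}
$$

**Step 3: an invariant region.** For $z\ne0$ put
$$
r=|z|,\quad \theta=z/r,\quad w=\log r,\quad q=|\zeta|/r,\quad E=|u|+|y|+q+r .
$$
Let $X=\{|y|<1,\ q<1,\ 0<r<1\}$. There $\Delta=O(E)$, and (3.1) gives $R_0=O(\delta E)$, $R_1=O(\delta\Delta r)$ and $R_2=O(\delta Er)$. Consequently
$$
\dot w=u+3rP(\theta)-2r^2+O(\delta\Delta),\qquad |\dot w|\le4, \tag{3.2}
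$$
$$
\tfrac{d}{dt}|y|^2\le-20|y|^2+O(\delta E^2),\qquad \tfrac{d}{dt}q^2\le-12q^2+O(\delta E^2). \tag{3.3}
$$
Since $3|P(\theta)|\le\frac14$, the dynamics points strictly inward on the faces $r=1$, $|y|=1$ and $q=1$, for every control. By (3.2), $r$ cannot vanish in finite time. Thus $X$ is forward invariant.

In case (III) we shrink $X$. Let $\zeta_1,\dots,\zeta_l\in Z$ be the components of $\zeta$ in the isotypic component of $Z$, identified isometrically with $Z^l$. Let $\Pi$ be the orthogonal projection of $Z$ onto $\theta^\perp$, and put $\eta=(\Pi\zeta_1,\dots,\Pi\zeta_l)$. Choose a regular value $P_0\in(0,\max_{|\theta|=1}P)$ of $P$ on the unit sphere. Add to the definition of $X$ the conditions
$$
|\eta|<r^2,\qquad P(\theta)>P_0 .
$$

At points of $V_0$, the derivative of $(R_1,R_2)$ acts on $(z,\zeta_1,\dots,\zeta_l)$ by a real matrix of size $O(\delta)$, with no contribution from other isotypic components. So $\Pi$ applied to the corresponding components of $(R_1,R_2)$ is $O(\delta(|\eta|+r^2))$. Using $\|\dot\Pi\|\le2|\dot\theta|$, we obtain for $|\eta|\le r^2$
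$$
\dot\theta=r\big(\Pi\nabla P(\theta)+O(\delta)\big),\qquad \tfrac d{dt}|\eta|\le-10|\eta|+\big(\tfrac12+O(\delta)\big)r^2 .
$$
Since $\frac d{dt}r^2\ge-8r^2$, the dynamics points strictly inward on $|\eta|=r^2$. On $P(\theta)=P_0$ we have $\frac d{dt}P(\theta)=r(|\Pi\nabla P|^2+O(\delta))>0$. Hence the smaller set $X$ is also forward invariant.

In all cases, the initial states of the theorem are those with $v\in X$ and $r<\frac14$.

**Step 4: proof of (1).** Put $I(t)=\int_0^t\Delta$. By (3.2), $|\dot w|\le C\Delta$, and therefore
$$
\dot I\ge r\ge r(0)e^{-CI}.
$$
Integration gives $e^{CI(T)}\ge1+Cr(0)T$, which proves (1).

**Step 5: a dissipation inequality.** Write $A\simeq B$ if, along processes in $X$, the difference $A-B$ is the time derivative of a fixed bounded function of $v$, plus $O(\delta E^2)$.

We have $\dot y=A_0y+B_0u+O(\delta E^2)$ with $A_0=-10\,\mathrm{Id}+O(\delta)$ and $B_0=O(\delta)$. Solving for $y$ shows that
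$$
Ly\simeq-LA_0^{-1}B_0\,u\quad\text{for every linear form }L=O(\delta). \tag{3.4}
$$

The symmetric part of $D_zR_1$ at a point of $V_0$ is a scalar function of $(y,u)$. By (3.1), the term linear in $\zeta$ contributes $O(\delta(|y|+|u|)q)$ to $\dot w$. Taylor expansion thus gives
$$
\langle\theta,R_1\rangle/r=L_1(y,u)+rP_1(\theta)+O(\delta E^2).
$$
Here $L_1$ is linear, $P_1(z)=\frac12\langle z,D_z^2R_1(0,0)(z,z)\rangle$ is an invariant cubic form, and both are $O(\delta)$.

In case (II), $P_1=0$. In case (I), write $\Omega^2=-\omega^2\mathrm{Id}$ and set
$$
\Psi(\theta)=-\tfrac12\int_0^{\pi/\omega}P_1(e^{s\Omega}\theta)\,ds .
$$
Since $e^{\pi\Omega/\omega}=-\mathrm{Id}$ and $P_1$ is odd, $d\Psi(\theta)\Omega\theta=P_1(\theta)$. Moreover $\dot\theta=\Omega\theta+O(\delta E)$ and $\dot r=O(Er)$. Hence $\frac d{dt}(r\Psi(\theta))=rP_1(\theta)+O(\delta E^2)$, that is, $rP_1(\theta)\simeq0$.

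Set $h=0$ in cases (I) and (II), and $h=r(3P+P_1)(\theta)$ in case (III). Then $0\le h\le r$ on $X$. Expanding the cost as well and using (3.4), we find
$$
\dot w\simeq\alpha u+h-2r^2,\qquad f^0-\bar f\simeq\tfrac12u^2-\alpha_1u+2|v|^2, \tag{3.5}
$$
with constants $\bar f=f^0(0,0)$, $\alpha=1+O(\delta)$ and $\alpha_1=\frac12+O(\delta)$. For $\lambda_0=\alpha_1/\alpha$ this yields
$$
f^0-\bar f+\lambda_0\dot w\simeq\tfrac12u^2+2|v|^2-2\lambda_0r^2+\lambda_0h . \tag{3.6}
$$
The right side is at least $\frac13(u^2+|y|^2+r^2+h)$. By (3.3),
$$
\int_0^T(|y|^2+q^2)\,dt\le1+O(\delta)\int_0^TE^2dt. \tag{3.7}
$$
For small $\delta$ the error terms can therefore be absorbed, and every process satisfies
$$
c\int_0^T(E^2+h)\,dt-C\le J-T\bar f+\lambda_0\big(w(T)-w(0)\big)\le C\int_0^T(E^2+h)\,dt+C. \tag{3.8}
$$

**Step 6: proof of (2).** On $X\cap\{r<\frac14\}$, the map $u\mapsto\dot w$ has derivative $1+O(\delta)$, and its range contains $[-\frac12,\frac12]$. A feedback therefore realizes
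$$
r(t)=r(0)\big(1+\tfrac14\min(t,T-t)\big)^{-2}.
$$
For this process $w(T)=w(0)$ and $\int(\dot w^2+r)\le C$. By (3.2), $\int u^2\le C+O(\delta)\int E^2$. Together with (3.7), this gives $\int(E^2+h)\le C$. Hence $\inf J\le T\bar f+C$ by (3.8).

Apply the left inequality of (3.8) to a near-optimal process. Since $w(T)<0$, we obtain
$$
\int_0^T(E^2+h)\,dt+|w(T)|\le C, \tag{3.9}
$$
which proves (2).

**Step 7: proof of (3).** The angle $\varphi=\chi(g)$ is well defined on the tube. Its derivative $d\chi(\xi(v,u))$ is a $K$-invariant function that is $O(\delta)$-close to $u$. As in Step 5, $\dot\varphi\simeq\text{const}+\alpha_2u$ with $\alpha_2=1+O(\delta)$. By (3.5) and (3.9), along a near-optimal process a continuous lift of $\varphi$ differs from $(\alpha_2/\alpha)w$ by an affine function of $t$ and a uniformly bounded term.

Along a trim, $\varphi$ is affine in $t$. Choose $\varepsilon_0$ so that any point $\varepsilon_0$-close to a point with $v\in\overline X$ lies in the tube, and the two angles differ by less than $1$. If a near-optimal trajectory stays $\varepsilon_0$-close to a trim on $[\tau,T-\tau]$, then $w$ is within $C$ of an affine function there.

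By (3.2) and (3.9), $|w|\le C+4\tau$ at both ends of this interval. Hence $w\ge-C-4\tau$ throughout it, with a larger $C$. For large $T$ this contradicts $\int r^2\le C$. ∎

**Remark 3.2.** The static problem of the model on $V$ has the unique solution $(v,u)=(0,\frac12)$. Its multiplier is zero, the cost is strictly convex, and the linearized extremal system is hyperbolic. Nevertheless it is not the turnpike. The hypothesis of [6, 11] that fails is the Kalman condition, and by Section 2.2 it fails on the slice at every steady state in $V_0$.

Near-optimality was used only to avoid existence questions. Optimal solutions exist for the control-affine members of $\mathcal O$ by the Filippov–Cesari theorem [2].

### 3.2. Static problem for one critical amplitude

We now consider reduced systems
$$
\dot y=f_1(y,\rho,u),\qquad \dot\rho=\rho\,a(y,\rho,u),\qquad \dot\varphi=f_2(y,\rho,u), \tag{3.10}
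$$
with cost $f^0(y,\rho,u)$. Here $y\in\mathbb R^n$, $\rho\ge0$ is the squared amplitude of the symmetry-breaking mode, and $\varphi$ is a cyclic variable with free final value. This form is derived in Corollary 3.5 and in Section 4.

Let $X$ be a compact neighborhood of $(\bar y,0)$ in $\mathbb R^n\times[0,\infty)$ that is forward invariant for all controls. The data are smooth near $X\times U$. We make two assumptions.

**(A1)** There is $\bar u\in\operatorname{int}U$ with $f_1(\bar y,0,\bar u)=0$ and $a(\bar y,0,\bar u)=0$. Put $\bar f=f^0(\bar y,0,\bar u)$. There are $\lambda\in\mathbb R$ and a smooth function $S(y,\rho)$ such that, on $X\times U$,
$$
\ell:=f^0-\bar f+\lambda a+S_yf_1+\rho S_\rho a\ \ge\ c\big(|y-\bar y|^2+|u-\bar u|^2+\rho\big).
$$

**(A2)** The following matrices, evaluated at $(\bar y,0,\bar u)$, satisfy the Kalman condition:
$$
A=\begin{pmatrix}\partial_yf_1&0\\ \partial_ya&0\end{pmatrix},\qquad B=\begin{pmatrix}\partial_uf_1\\ \partial_ua\end{pmatrix}.
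$$

Assumption (A1) is strict dissipativity with the possibly unbounded storage function $-S-\lambda\log\rho$. It implies that $(\bar y,\bar u)$ solves the static problem on $X\cap\{\rho=0\}$ under the additional constraint $a=0$ of marginal stability. Assumption (A2) is the controllability condition used in [10], with $\log\rho$ in place of the cyclic variable.

Translate $(\bar y,\bar u)$ to the origin. Let a prime denote the differential in $(y,u)$ at the origin, and let $Q$ be the Hessian form of $\ell$ in $(y,u)$ there. By (A1), $\ell'=0$, $Q$ is positive definite, and $\gamma:=\partial_\rho\ell(0)>0$. Define
$$
k=\min\{Q(y,u):\ f_1'(y,u)=0,\ a'(y,u)=1\}>0 .
$$
The constraints are feasible by (A2). Let $(y_1,u_1)$ be the minimizer, and put
$$
\kappa=f_2'(y_1,u_1),\qquad \bar f_2=f_2(0),\qquad d(t)=1+\min(t,T-t).
$$

**Lemma 3.3.** *Let $(y^0,\rho^0)$ and $(y^1,\rho^1)$ be close enough to the origin, with $\rho^i>0$, and put $R^i=(\rho^i)^{-1/2}$. For every $L\ge1+|R^0-R^1|$, some process joins these points in time $L$ with*
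$$
\int_0^L\ell\,dt\le C\sum_{i=0,1}\big(|y^i|^2+\sqrt{\rho^i}\big).
$$

*Proof.* First consider a duration in $[1,2]$. Write $\rho=\rho^0e^{b}$ and regard $\rho^0$ as a parameter. At $\rho^0=0$, the system in $(y,b)$ has linearization $(A,B)$. By the implicit function theorem, for small data we can steer $(y^0,0)$ to $(y^1,b^1)$ with
$$
\sup(|y|+|b|+|u|)\le C(|y^0|+|y^1|+|b^1|+\rho^0).
$$
The constants are uniform over durations in $[1,2]$. Since $\ell\le C(|y|^2+|u|^2+\rho)$, this step costs at most $C(|y^0|^2+|y^1|^2+|b^1|^2+\rho^0)$.

Now divide $[0,L]$ into $\lfloor L\rfloor$ equal steps with nodes $t_j$, and let $R(t)=\min(R^0+t,\ R^1+L-t)$. Prescribe $\rho(t_j)=R(t_j)^{-2}$, and $y(t_j)=0$ at the interior nodes. The increments of $\log\rho$ are $O(1/R(t_j))$. Summing the costs and using $\sum_jR(t_j)^{-2}\le C(1/R^0+1/R^1)$ proves the lemma. ∎

### 3.3. Exact rate and drift along the orbit

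**Theorem 3.4.** *Assume (A1) and (A2). Fix an initial point $(y,\rho)(0)$ close enough to the origin, with $\rho(0)>0$. Either prescribe a final point $(y,\rho)(T)$ with the same properties, independent of $T$, or assume $\lambda>0$ and leave it free. Then, for all large $T$, every optimal solution satisfies*
$$
\rho(t)\asymp d(t)^{-2},\qquad |y(t)|+|u(t)|\le C/d(t)\qquad\text{for a.e. }t\in[0,T]. \tag{3.11}
$$
*Along any family of optimal solutions with $T\to\infty$, after modifying the controls on null sets, we have locally uniformly in $s\in(0,1)$*
$$
T^2\rho(sT)\to\frac{2\pi^2k}{\gamma\sin^2\pi s},\qquad T\,(y,u)(sT)\to-2\pi\cot(\pi s)\,(y_1,u_1), \tag{3.12}
$$
$$
\varphi(sT)-\varphi(T/2)-(s-\tfrac12)T\bar f_2\to-2\kappa\log\sin\pi s. \tag{3.13}
$$
*If $\kappa\ne0$, no trim is followed even on average:*
$$
\liminf_{T\to\infty}\ \inf_{\varphi_*,\omega\in\mathbb R}\ \frac1T\int_0^T\big|e^{i\varphi(t)}-e^{i(\varphi_*+\omega t)}\big|^2dt>0. \tag{3.14}
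$$

*Proof.* **Step 1: localization of the state.** For every process,
$$
J=T\bar f+\int_0^T\ell\,dt-\big[S+\lambda\log\rho\big]_0^T .
$$
Compare an optimal solution with the process of Lemma 3.3. If the final point is free, let the comparison process return to the initial point. Since $S$ and $\rho$ are bounded on $X$, both boundary conditions give
$$
\int_0^T\ell\,dt\le C,\qquad \rho(T)\ge c. \tag{3.15}
$$
Put $I_\tau=[\tau,T-\tau]$. As $a$ is bounded,
$$
\rho\ge ce^{-C\tau}\quad\text{on }[0,\tau]\cup[T-\tau,T]. \tag{3.16}
$$

By (3.15), each of these two intervals contains a time at which $|y|^2+\rho\le C/\tau$. Between those times the solution minimizes $\int\ell$ with fixed endpoints. For large $\tau$ and $T\ge T(\tau)$, estimate (3.16) allows us to apply Lemma 3.3. It gives
$$
\int_{I_\tau}\ell\,dt\le C\tau^{-1/2}.
$$
Since $y$ and $\rho$ are uniformly Lipschitz, $\sup_{I_\tau}(|y|+\rho)\to0$ as $\tau\to\infty$ with $T\ge T(\tau)$.

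**Step 2: localization of the adjoint.** Apply the Pontryagin maximum principle on $I_\tau$ in the variables $(y,\log\rho)$, with Hamiltonian $p\cdot f_1+\sigma a+p^0\ell$. We claim that, for large $\tau$ and $T\ge T(\tau)$, every extremal lift is normal, and that with $p^0=-1$ it satisfies $\sup_{I_\tau}(|p|+|\sigma|)\to0$ as $\tau\to\infty$.

Take any sequence of such lifts with $\tau\to\infty$, and any unit subintervals of $I_\tau$, translated to $[0,1]$. Normalize $\max_{[0,1]}|(p,\sigma)|+|p^0|=1$. Along a subsequence, $u\to0$ almost everywhere by Step 1, and $(p,\sigma)$ converges uniformly to some $\Lambda$ by the Arzelà–Ascoli theorem.

Derivatives with respect to $\log\rho$ contain a factor $\rho$, and $\ell'=0$. Hence $\dot\Lambda=-A^\top\Lambda$. For almost every time the control is eventually interior, so stationarity gives $B^\top\Lambda=0$. By (A2), $\Lambda=0$. Thus $|p^0|\to1$, which proves the claim.

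Comparing the maximizing control with $u=0$ now gives
$$
c|u|^2\le\ell(y,\rho,0)+C(|p|+|\sigma|).
$$
So $u$ is also uniformly small on $I_\tau$. Since $\ell_{uu}(0)$ is positive definite, stationarity determines $u$ as a smooth function of $(y,p,\rho,\sigma)$. The maximized Hamiltonian $H$ is constant along the extremal, $H_\rho(0)=-\gamma$, and
$$
\dot y=H_p,\qquad \dot p=-H_y,\qquad \dot\rho=\rho H_\sigma,\qquad \dot\sigma=-\rho H_\rho .
$$

**Step 3: elimination of the hyperbolic variables.** At $\rho=\sigma=0$, let $\mathcal M$ be the linearization of the equations for $(y,p)$. It is the Hamiltonian matrix of a linear-quadratic problem with positive definite cost $Q$ and controllable pair $(\partial_yf_1,\partial_uf_1)$. Such a matrix has no imaginary eigenvalues [11, 12]. Hence, for $\rho=0$ and small fixed $\sigma$, these equations have a smooth curve of equilibria $(y,p)=\Gamma(\sigma)$.

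Differentiate the equilibrium and stationarity conditions at $\sigma=0$. The resulting equations say that the derivative of $(y,u)$ along the curve minimizes $\frac12Q-a'$ on $\ker f_1'$. This derivative is therefore $(y_1,u_1)/k$.

Let $\varepsilon$ bound $|y|+|p|+\rho+|\sigma|$ on $I_\tau$, and set $D=\big((y,p)-\Gamma(\sigma)\big)/\rho$. Since $\dot\sigma=O(\rho)$ and $\dot\rho/\rho=O(\varepsilon)$,
$$
\dot D=\mathcal MD+O(\varepsilon|D|+1).
$$
Integrating the stable component forward and the unstable component backward yields
$$
\sup_{I_\tau}|D|\le C\Big(|D(\tau)|+|D(T-\tau)|+\varepsilon\sup_{I_\tau}|D|+1\Big),
$$
where $C$ does not depend on the interval. Fix $\tau=\tau_0$ so that $C\varepsilon\le\frac12$, and fix an extremal lift on $I_{\tau_0}$. By (3.16), $D$ is bounded there independently of $T$. Thus, on $I_{\tau_0}$,
$$
(y,u)=\frac\sigma k(y_1,u_1)+O(\sigma^2+\rho),\qquad \frac{\dot\rho}\rho=\frac\sigma k+O(\sigma^2+\rho), \tag{3.17}
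$$
$$
\dot\sigma=\rho\big(\gamma+O(|\sigma|+\rho)\big),\qquad H=\frac{\sigma^2}{2k}-\gamma\rho+O(|\sigma|^3+|\sigma|\rho+\rho^2). \tag{3.18}
$$
For the last formula, note that along the curve of equilibria $H_y=H_p=0$ and $H_\sigma=\sigma/k+O(\sigma^2)$.

The constants in (3.17) and (3.18) are now fixed. By Steps 1 and 2, we can make $\varepsilon$ arbitrarily small by restricting to $I_\tau$ with $\tau\ge\tau_0$ large.

**Step 4: the limit profile.** Let $\rho$ attain its minimum $\rho_*$ on $I_{\tau_0}$ at $t_*$. By (3.15), $\rho_*=O(1/T)$. By (3.16), for each fixed $\tau$ the time $t_*$ is interior to $I_\tau$ once $T$ is large. Then $\dot\rho(t_*)=0$, so (3.17) gives $\sigma(t_*)=O(\rho_*)$, and (3.18) gives $H=-\gamma\rho_*(1+o(1))$.

We may therefore define $\nu>0$ and $\vartheta(t)\in(0,\pi)$ by
$$
H=-2k\nu^2,\qquad \sigma=-2k\nu\cot\vartheta .
$$
As $T\to\infty$ we have $\nu\to0$ and $\vartheta(t_*)\to\pi/2$. On $I_\tau$, the two relations (3.18) become
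$$
\gamma\rho=(1+O(\varepsilon))\frac{2k\nu^2}{\sin^2\vartheta},\qquad \dot\vartheta=(1+O(\varepsilon))\,\nu. \tag{3.19}
$$

By (3.16), $\sin\vartheta\asymp\nu$ at both ends of $I_\tau$, with constants depending on $\tau$. Since $\vartheta$ increases and passes near $\pi/2$, it follows that $\vartheta(\tau)\asymp\nu$ and $\pi-\vartheta(T-\tau)\asymp\nu$. Integrating $\dot\vartheta$ gives $\sin\vartheta(t)\asymp\nu\,d(t)$. Hence $\rho\asymp d^{-2}$ and $|\sigma|\le C/d$ on $I_\tau$. With (3.17) this proves (3.11) there. Outside $I_\tau$, it follows from (3.16) and compactness.

The same integration gives
$$
\nu T=\pi+O(\varepsilon)+o(1),\qquad \vartheta(sT)=\pi s+O(\varepsilon)+o(1).
$$
Neither $\nu$ nor $\vartheta$ depends on $\tau$. Letting first $T\to\infty$ and then $\tau\to\infty$, we obtain $\nu T\to\pi$ and $\vartheta(sT)\to\pi s$. Now (3.12) follows from (3.17) and (3.19).

**Step 5: the cyclic variable.** By (3.11), $\dot\varphi-\bar f_2=f_2'(y,u)+O(d^{-2})$. Integrating from $T/2$ to $sT$ and using (3.12) proves (3.13).

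Let $\Phi(s)=\exp(-2i\kappa\log\sin\pi s)$. By (3.13) and dominated convergence, the infimum in (3.14) tends to
$$
2-2\sup_{\omega\in\mathbb R}\Big|\int_0^1\Phi(s)e^{-i\omega s}ds\Big| .
$$
The supremum is attained, by continuity and the Riemann–Lebesgue lemma. It can equal $1$ only if $\Phi(s)e^{-i\omega s}$ is constant for some $\omega$. This is impossible when $\kappa\ne0$. ∎

**Corollary 3.5.** *In Theorem 3.1, suppose that $\chi$ exists and that $K$ acts transitively on the unit sphere of $W$. Then Theorem 3.4 applies, with $\lambda>0$ and $\kappa\ne0$, to a nonempty open subset of $\mathcal O$. For these problems and initial states near the trim with $z\ne0$, every optimal solution satisfies $\Delta(t)\asymp1/d(t)$ for large $T$. In particular $\int_0^T\Delta\asymp\log T$, so the order of the lower bound (1) is attained.*

*Proof.* Here $W=Z$ and every invariant cubic form vanishes. By Whitney's theorem on even functions [13], smooth invariant functions are smooth functions of $(y,\rho,u)$, where $\rho=|z|^2$. The system thus has the form (3.10) with $a=2\dot w$, on $X=\{|y|\le1,\ 0\le\rho\le1\}$.

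The total derivative hidden in (3.6) is now that of a linear function of $y$. Hence (3.6) gives (A1) with $\lambda=\lambda_0/2$. On $\ker f_1'$ we have $a'=2\alpha u$ and $f_2'=\alpha_2u$, so $\kappa=\alpha_2/(2\alpha)\ne0$.

Controllability of $(A_0,B_0)$ is an open condition. It is achieved by an arbitrarily small linear perturbation of the model equation for $y$. Assume it, and let $(p,\sigma)$ be a left eigenvector of $A$ that annihilates $B$. Controllability excludes $\sigma=0$. If $\sigma\ne0$, the eigenvalue is zero and $a'$ vanishes on $\ker f_1'$, contradicting $\alpha\neq0$. The Hautus test gives (A2). ∎

## 4. Example: a bead on a rotating hoop

A bead slides with friction on a hoop that turns about its vertical diameter at a controlled speed. Let $\psi$ be the angle of the bead from the lowest point, and $\varphi$ the angle of the hoop. We take
$$
\ddot\psi+10\dot\psi=\sin\psi\,(u^2\cos\psi-1),\qquad \dot\varphi=u\in[0,3],
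$$
$$
f^0=\tfrac12(u-2)^2+7(1-\cos\psi).
$$
The bead starts at rest at a small angle $\psi_0>0$, and the final state is free. The symmetry group is $S^1\times\mathbb Z_2$, and the reflection $\psi\mapsto-\psi$ fixes the lowest position. The static problem has the unique solution $\psi=\dot\psi=0$, $u=2$. Optimal solutions exist, because the reduced dynamics is affine and the cost is convex in $u^2$ [2].

Put $y=\dot\psi/\sin\psi$, $\rho=\tan^2(\psi/2)$ and $\mu=1-\cos\psi=2\rho/(1+\rho)$. The system takes the form (3.10):
$$
\dot y=-10y-1+(u^2-y^2)(1-\mu),\qquad \dot\rho=2y\rho .
$$
Let $X$ be given by $|y|\le1$, $0\le\psi<\pi$ and $\psi+\frac1{10}y\sin\psi\le2$. It is compact, since $\psi\le2.1$ on it. On $y=\pm1$ the dynamics points inward, because $|u^2-1|\le8$. On the last face $\psi\in[1.9,2.1]$, so $\frac d{dt}(\psi+\dot\psi/10)=\frac1{10}\sin\psi\,(u^2\cos\psi-1)<0$. Thus $X$ is forward invariant.

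Take $(\bar y,\bar u)=(0,1)$, $\lambda=\frac52$ and $S=\frac y2-\frac{y^2}{12}$. Then
$$
\ell=(u-1)^2+\frac{7+y}6y^2-\frac{y(u^2-1)}6+\mu\Big[7-\Big(\frac12-\frac y6\Big)(u^2-y^2)\Big].
$$
The bracket is at least $1$, and $|u^2-1|\le4|u-1|$. Hence
$$
\ell\ge\tfrac23\big((u-1)^2+y^2\big)+\mu ,
$$
which is (A1). Since $B=(2,0)^\top$ and $AB=(-20,4)^\top$, (A2) holds too. The constants are
$$
(y_1,u_1)=\big(\tfrac12,\tfrac52\big),\qquad k=\tfrac{49}4,\qquad \gamma=13,\qquad \kappa=\tfrac52 .
$$

Theorem 3.4 gives, for every family of optimal solutions,
$$
T\psi(sT)\to\frac{14\pi}{\sqrt{26}\,\sin\pi s},\qquad T\big(u(sT)-1\big)\to-5\pi\cot\pi s,
$$
$$
\varphi(sT)-\varphi(T/2)-(s-\tfrac12)T\to-5\log\sin\pi s .
$$
The hoop settles near the critical speed $1$, although the static optimum is $2$. The trim of speed $1$ anchored at $T/2$, as in the construction of [6], misses the lifted angle at $t=T/10$ by almost a full turn in the limit. By (3.14), no other trim removes the discrepancy.

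## 5. Conclusion

For compact groups acting on connected manifolds, the freeness assumption of [6] can be weakened to a single orbit type, where it is recovered by restriction to a submanifold. For every other action, an open set of symmetric problems has a turnpike that is approached at no integrable rate. With one critical amplitude and under (A1) and (A2), the local rate is exactly $1/d(t)$, and the limit profiles depend on the problem only through $k$, $\gamma$, $\kappa$ and $(y_1,u_1)$.

Two questions are left open. The matching upper bound is proved only for systems of the form (3.10); for a general isotropy representation we obtain only the $L^2$ bound. It would also be interesting to determine the rates when several amplitudes become critical at the same trim.

## References

1. G. E. Bredon, *Introduction to Compact Transformation Groups*, Academic Press, 1972.
2. L. Cesari, *Optimization: Theory and Applications*, Springer, 1983.
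3. F. Colonius, W. Kliemann, *The Dynamics of Control*, Birkhäuser, 2000.
4. T. Faulwasser, K. Flaßkamp, S. Ober-Blöbaum, M. Schaller, K. Worthmann, Manifold turnpikes, trims, and symmetries, *Math. Control Signals Systems* 34 (2022); arXiv:2104.03039.
5. T. Faulwasser, M. Korda, C. N. Jones, D. Bonvin, On turnpike and dissipativity properties of continuous-time optimal control problems, *Automatica* 81 (2017).
6. K. Flaßkamp, S. Maslovskaya, S. Ober-Blöbaum, B. Wembe, Trim turnpikes for optimal control problems with symmetries, arXiv:2406.14286.
7. S. Karuturi, Phase transitions in turnpike theory for mean-field games, arXiv:2605.20213.
8. M. Krupa, Bifurcations of relative equilibria, *SIAM J. Math. Anal.* 21 (1990).
9. P. W. Miller, Optimal control of symmetry-breaking dynamics near criticality, arXiv:2607.16188.
10. E. Trélat, Linear turnpike theorem, *Math. Control Signals Systems* 35 (2023); arXiv:2010.13605.
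11. E. Trélat, E. Zuazua, The turnpike property in finite-dimensional nonlinear optimal control, *J. Differential Equations* 258 (2015); arXiv:1402.3263.
12. E. Trélat, E. Zuazua, Turnpike in optimal control and beyond: a survey, arXiv:2503.20342.
13. H. Whitney, Differentiable even functions, *Duke Math. J.* 10 (1943).
14. A. Zuyev, E. Trélat, Polynomial turnpike property for a class of infinite-dimensional oscillating systems, arXiv:2603.02067.
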